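# When Is a High-Dimensional Time Series a Multitask Problem? The Role of the Conditional Independence Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for learning the conditional independence graph (CIG) of a stationary Gaussian time series treat the Fourier coefficients of the data as independent tasks. We determine when this description can be made accurate in total variation, allowing the number $p$ of components to far exceed the sample size $N$. Specifically, we ask whether any procedure can convert $N$ time samples into a proportional number of independent Fourier samples. For processes with geometrically decaying autocovariance, the critical dimension is $N^3$. If the CIG has bounded degree, it is $N^{4+o(1)}$. In larger polynomial dimensions, conversion is possible if all edges are stronger than $N^{-1/2+\varepsilon}$ and impossible if they may be as weak as $N^{-1/2-\varepsilon}$. This is also the threshold for learning the graph. Whenever a bounded-degree graph can be learned, $O(\log^4(pN))$ spare samples suffice. The impossibility results cover all nonlinear and randomized procedures, and they already hold for moving averages of order one.

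## I. Introduction

We study a stationary Gaussian time series with $p$ components, observed at $N$ consecutive times. Its conditional independence graph (CIG) joins two components if they remain dependent given the entire trajectories of all the others. The edges correspond to the off-diagonal entries of the inverse spectral density matrix (SDM) that do not vanish identically [2]. Graphical model selection (GMS) is the problem of finding these edges.

Jung [1] formulated GMS as a multitask learning problem with one task per frequency. The motivation is that the discrete Fourier transform (DFT) of the data consists of nearly independent vectors whose covariances are close to the values of the SDM. The formulation is intended for $p\gg N$. In that regime, however, small errors accumulate over many components, and it is unclear whether the data can be turned into independent tasks at all. If they can, every guarantee for independent tasks becomes a guarantee for time series.

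*a) Existing Work:* The independent-frequency model goes back to Whittle [3]. It underlies many GMS methods [1], [4]–[7] and recent inference for sparse inverse SDMs [8], [9]. High-dimensional analyses of these methods control particular statistics, such as the entries of a smoothed periodogram.

Results on the whole sample concern fixed dimension. Wahba [10] obtained Wishart approximations for smoothed periodograms. For $p=1$, Choudhuri, Ghosal and Roy [11] proved contiguity of the Whittle measure. The closest work is that of Golubev, Nussbaum and Zhou [12], who proved Le Cam equivalence with independent Gaussian observations for $p=1$ by a nonconstructive argument. Locally stationary processes are treated in [13], and the exact and Whittle likelihoods are compared in [14]. These results do not address $p\gg N$.

*b) Contribution:* Fix $\gamma\in(0,1)$. We ask whether $N$ time samples can be converted into a sample of size $\lfloor\gamma N\rfloor$ from the independent-frequency model, with vanishing total variation error. The answer depends on the CIG as follows.

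| Assumption on the CIG | Possible | Impossible for every procedure |
|---|---|---|
| None | $p=o(N^3)$ | $p/N^3\to\infty$ |
| Bounded degree | $p\le N^4/\log^{10}N$ | $p\ge N^{4+\varepsilon}$ |
| Bounded degree, and learnable from the data | $\log p=o(N^{1/4})$ | (not addressed) |

In the first case we also find the number of spare samples needed to produce a sample of size $M\le p$. Its critical order is $\min\{\sqrt{p/M},(pM)^{1/4}\}$.

The exponents have a simple explanation. A window of length $N$ causes a bias of order $N^{-2}$ in about $Np$ coordinates, and this becomes visible at $p\approx N^3$. Sparsity allows the bias to be estimated with relative error about $N^{-1/2}$, which gains one power of $N$. The remaining obstruction comes from edges too weak to be located. The main difficulties are to show that no nonlinear procedure avoids these obstructions, and that knowledge of the graph removes them.

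Our constructions use several established ideas:

- smooth periodization [15], sine tapers [16] and phase randomization [17];
- the second-moment method [18];
- sample splitting followed by a linear correction [12];
- coding sets [19] and the comparison of linear normal experiments [20].

*c) Outline of the Paper:* Section II formalizes the problem. Section III describes three conversion schemes. Section IV states their guarantees and the converse results. Proofs are in the appendices.

*Notation and basic definitions.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The matrix $J$ is the $M\times M$ cyclic shift, $(Jz)[n]=z[n-1]$. Total variation (TV) takes values in $[0,1]$. Positive constants $c,C$ may change from line to line. They depend only on the parameters $U,\mu$ below, and on $s_{\max},\gamma,\varepsilon$ where these appear. We use three standard facts.

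**(F1)** [21] If $\Sigma_0\succeq I$, then $\mathrm{TV}(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_0))\le\frac32\|\Sigma_1-\Sigma_0\|_F$.

**(F2)** [22] If $z$ has independent standard Gaussian or Rademacher entries, then
$$\Pr\{|z^TAz-\operatorname{tr}A|>t\}\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$
Consequently, $\mathbb Ee^{z^TAz}\le\exp(\operatorname{tr}A+C\|A\|_F^2)$ if $\|A\|_F\le c$.

**(F3)** [23] For $n\le q$, the singular values of a $q\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$.

## II. Problem Formulation

Let $x[n]\in\mathbb R^p$ be a centered stationary Gaussian process. Its autocovariance function (ACF), SDM and inverse SDM are
$$R[m]=\mathbb E\,x[m]x[0]^T,\qquad S(\theta)=\sum_mR[m]e^{-2\pi\mathrm im\theta},\qquad K(\theta)=S(\theta)^{-1}.$$
Distinct nodes $r,t$ are adjacent in the CIG if $K_{rt}\not\equiv0$.

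**Assumption 1.** For known $U>1$ and $\mu>0$, we have $S(\theta)\succeq I$ for all $\theta$ and $\|R[m]\|\le Ue^{-|m|/\mu}$ for all $m$.

In particular, $S(\theta)\preceq\bar UI$, where $\bar U=U\sum_me^{-|m|/\mu}$. The decay condition is stronger than the entrywise moment condition in [1]. The next two assumptions are those of [1].

**Assumption 2.** The CIG has maximum degree at most $s_{\max}$, where $s_{\max}\ge1$.

**Assumption 3.** Every edge $(r,t)$ satisfies $\int_0^1|K_{rt}(\theta)/K_{rr}(\theta)|^2d\theta\ge\rho_{\min}^2$.

Let $\mathcal M$, $\mathcal M(s_{\max})$ and $\mathcal M(s_{\max},\rho_{\min})$ be the classes of SDMs satisfying the first, the first two and all three assumptions, respectively.

Write $P_S^N$ for the law of $(x[1],\dots,x[N])$. The *multitask model* $Q_S^M$ is the centered Gaussian law of $(y[1],\dots,y[M])$ with covariance
$$\Gamma_S=\sum_mJ^m\otimes R[m].$$
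Under this law, the unitary DFT vectors $\hat y[f]$, $0\le f\le M/2$, are independent and have covariance exactly $S(f/M)$. They are circular complex Gaussian, except at $f=0$ and $f=M/2$, where they are real.

A *conversion scheme* is any Markov kernel $\mathsf T$ that does not depend on $S$. The best achievable error over a class $\mathcal C$ is the Le Cam deficiency
$$\delta(N,M;\mathcal C)=\inf_{\mathsf T}\ \sup_{S\in\mathcal C}\ \mathrm{TV}(\mathsf TP_S^N,Q_S^M).$$
Any multitask procedure can be run on the output of a scheme. Its error probability then changes by at most the error of that scheme.

Conversion in the opposite direction is easy. The following is a multivariate form of [12, Lemma 3.1].

**Lemma II.1.** *For $S\in\mathcal M$ and $n\le M$, the law of the first $n$ vectors under $Q_S^M$ is within $C\sqrt{np}\,e^{-(M-n)/\mu}$ of $P_S^n$ in TV.*

*Proof.* Appendix A.

## III. The Conversion Schemes

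### A. Smooth Folding

Let $M\le N$ and $L=N-M+1$. Put $g[n]=\sqrt{2/(L+1)}\sin(\pi n/(L+1))$ for $1\le n\le L$, and $g[n]=0$ otherwise. Define
$$w[n]=\Big(\sum_{k=0}^{M-1}g[n-k]^2\Big)^{1/2},\qquad y[a]=\sum_{n\equiv a\ (\mathrm{mod}\ M)}w[n]x[n].\tag{1}$$
The window $w$ is supported on $\{1,\dots,N\}$.

**Lemma III.1.** *For $S\in\mathcal M$, the covariance of $y$ lies between $I$ and $\bar UI$. It equals $\Gamma_S+\Delta_S$, where*
$$\Delta_S=-\sum_m(J^mD_m)\otimes R[m].\tag{2}$$
*The diagonal matrices $D_m$ do not depend on $S$ and satisfy*
$$0\preceq D_m\preceq I,\qquad\|D_m\|\le\frac{5m^2}{L^2},\qquad\operatorname{tr}D_m\le\frac{20m^2M}{NL}.\tag{3}$$

*Proof.* Appendix A.

**Algorithm 1.**

1. Compute $y$ from (1) and take its DFT.
2. For each $0\le f\le M/2$, multiply the vectors at frequencies $\pm f$ by a common random sign, independently over $f$.
3. Output the inverse DFT.

This requires $O(pN\log N)$ operations.

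### B. Bias Correction

A sparse CIG allows the SDM to be estimated in spectral norm, even when $p\gg N$.

**Lemma III.2.** *There is an estimator $\hat S\in\mathcal M(s_{\max})$ based on $n\ge2$ consecutive samples with the following property. For every $S\in\mathcal M(s_{\max})$, with probability at least $1-1/n$,*
$$\sup_\theta\big(\|\hat S(\theta)-S(\theta)\|+\|\hat S(\theta)^{-1}-K(\theta)\|\big)\le C\frac{\log^{3/2}(pn)}{\sqrt n}.$$

*Proof.* Appendix A.

**Algorithm 2.** Let $n=\lfloor(N-M)/3\rfloor$.

1. Compute $\hat S$ from the first $n$ samples, and discard the next $n$.
2. Apply (1), with $L=n$, to the following $M+n-1$ samples.
3. Output $(I-\frac12\Delta_{\hat S}\Gamma_{\hat S}^{-1})y$.

### C. Closing the Record by Neighborhood Regression

The third scheme joins the end of the record to its beginning by Gibbs sampling. Each update requires a draw from a neighborhood regression with unknown coefficients and unknown noise variance. Plugging in estimates would introduce errors that accumulate over the $p$ nodes. Instead, we obtain an exact draw as a linear combination of spare observations.

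Given a graph and an integer $\ell$, let $\xi_r(z,n)$ list the entries $z_t[n-m]$ for which $t$ is $r$ or a neighbor of $r$, $|m|\le\ell$, and $(t,m)\ne(r,0)$. Time indices of $y$ are read modulo $M$.

**Algorithm 3.** The inputs are the data, a graph of maximum degree at most $s_{\max}$, and integers $\ell,b$.

1. Color the graph properly with $s_{\max}+1$ colors. Split the times $M+i(2\ell+1)$, $1\le i\le2(s_{\max}+1)\ell^2b$, into batches of size $b$. Assign $2\ell^2$ batches to each color.
2. Set $y[n]=x[n]$ for $n\le M-\ell$, and $y[n]=0$ for $M-\ell<n\le M$.
3. Repeat the following $p\ell^2$ times. Choose a node $r$ and a time $M-\ell<n\le M$ uniformly. Take the next batch $n_1,\dots,n_b$ of the color of $r$ that node $r$ has not yet used. By a fixed measurable rule involving only the vectors $\xi_r$ below, find $a\in\mathbb R^b$ with
$$|a|=1,\qquad\sum_ia_i\,\xi_r(x,n_i)=\xi_r(y,n).\tag{4}$$
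Set $y_r[n]=\sum_ia_ix_r[n_i]$. Stop early if no batch or no solution is available.
4. Output $y$.

## IV. Accuracy and Optimality of the Proposed Schemes

*Arbitrary Graphs.* Without sparsity, a single quantity governs the problem:
$$\kappa=\frac{\sqrt{pM}}{N(N-M+1)}.$$

**Theorem IV.1.** *For all $p$ and $1\le M\le N$,*
$$1-C\kappa^{-2}\le\delta(N,M;\mathcal M)\le C\kappa.$$
*Algorithm 1 achieves the upper bound.*

*Proof.* Appendices B and C.

Thus the deficiency tends to zero if $\kappa\to0$ and to one if $\kappa\to\infty$. Since $N\asymp\max\{M,L\}$, the critical value of $L$ for $p\ge M$ is of order $\min\{\sqrt{p/M},(pM)^{1/4}\}$. For $p=o(M^3)$, a vanishing fraction of spare samples suffices. For $p/M^3\to\infty$, no constant multiple of $M$ samples suffices.

*Sparse Graphs.* A degree bound moves the barrier by one power of $N$.

**Theorem IV.2.** *Fix $\gamma,\varepsilon\in(0,1)$, let $M=\lfloor\gamma N\rfloor$, and let $N\to\infty$.*

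*(a) If $p\le N^4/\log^{10}N$, the error of Algorithm 2 tends to zero uniformly over $\mathcal M(s_{\max})$.*

*(b) If $p\ge N^{4+\varepsilon}$ and $\rho_{\min}\le N^{-1/2-\varepsilon}$, then $\delta(N,M;\mathcal M(s_{\max},\rho_{\min}))\to1$. This holds even for $s_{\max}=1$.*

*Proof.* Appendices D and E.

*Learnable Graphs.* The polynomial barrier disappears whenever GMS is possible.

**Theorem IV.3.** *Let $\mathcal C\subseteq\mathcal M(s_{\max})$. Suppose that some GMS method using $N$ samples has error probability at most $\delta_0$ throughout $\mathcal C$. If $1\le M<N$ and $\min\{M,N-M\}\ge C\log^4(pN)$, then*
$$\delta(N,M;\mathcal C)\le\delta_0+1/N.$$
*This is achieved by running Algorithm 3 on the selected graph.*

*Proof.* Appendix F.

*Main Result.* Together these theorems give the phase diagram in polynomial dimension.

**Theorem IV.4.** *Fix $\alpha,\beta>0$ and $\gamma\in(0,1)$. Let $p=\lceil N^\alpha\rceil$, $\rho_{\min}=N^{-\beta}$ and $M=\lfloor\gamma N\rfloor$. As $N\to\infty$,*
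$$\delta(N,M;\mathcal M)\to\begin{cases}0,&\alpha<3,\\1,&\alpha>3,\end{cases}$$
$$\delta(N,M;\mathcal M(s_{\max},\rho_{\min}))\to\begin{cases}0,&\alpha<4\ \text{ or }\ \beta<1/2,\\1,&\alpha>4\ \text{ and }\ \beta>1/2.\end{cases}$$
*Uniformly consistent GMS over the latter class is possible if $\beta<1/2$ and impossible if $\beta>1/2$. Hence, for $\alpha>4$ and $\beta\ne1/2$, conversion into independent tasks is possible if and only if the CIG can be learned.*

*Proof.* Since $K_{rr}\ge1/\bar U$, every edge satisfies $\|K_{rt}\|_{L^2}\ge\rho_{\min}/\bar U$. If $\beta<1/2$, Lemma III.2 shows that thresholding $\|(\hat S^{-1})_{rt}\|_{L^2}$ at $\rho_{\min}/(2\bar U)$ is uniformly consistent.

If $\beta>1/2$, compare two temporally white processes whose components have variance $(1+U)/2$. Let one have no edge, and let the other have a single edge of correlation $\rho_{\min}$. By (F1), their laws differ by at most $C\sqrt N\rho_{\min}\to0$, so GMS is not consistent.

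The statements about $\delta$ now follow from Theorems IV.1–IV.3. ∎

Below the barrier, the two formulations of GMS have the same sample requirements, including the leading constant.

**Corollary IV.5.** *Let $e_{\rm ts}(N)$ and $e_{\rm mt}(M)$ be the minimax GMS error probabilities over any class $\mathcal C\subseteq\mathcal M(s_{\max})$ in the time series and multitask models. If $p\le N^4/\log^{10}N$, then for every fixed $\gamma\in(0,1)$,*
$$e_{\rm mt}(\lceil N/\gamma\rceil)-o(1)\le e_{\rm ts}(N)\le e_{\rm mt}(\lfloor\gamma N\rfloor)+o(1).$$
*The same holds for every decision problem with loss in $[0,1]$.*

*Proof.* Apply Lemma II.1 and Theorem IV.2(a). ∎

## V. Conclusion

At the cost of an arbitrarily small fraction of the data, the multitask description of a time series can be made accurate far into the regime $p\gg N$. Smoothness permits dimension $N^3$, and a sparse CIG permits dimension $N^4$ up to lower-order factors. Edges strong enough to be learned remove every polynomial restriction.

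The converse results exclude a universal conversion. They do not say that a particular frequency-domain estimator fails. We have not resolved the boundary cases $\alpha=4$ and $\beta=1/2$, and we have not optimized the logarithmic factors or the dependence on $U,\mu,s_{\max}$. The estimator used in Algorithm 2 is not claimed to be computationally efficient.

## Appendix A: Proofs of Lemmas II.1, III.1 and III.2

*Lemma II.1.* The two covariance matrices differ only through lags $|m|>M-n$. Each such lag contributes the Kronecker product of a partial permutation matrix with $R[m]$. The difference therefore has spectral norm at most $Ce^{-(M-n)/\mu}$. Apply (F1). ∎

*Lemma III.1.* For each residue $a$, we have $\sum_{n\equiv a}w[n]^2=\sum_ng[n]^2=1$. The map (1) thus has orthonormal rows, which gives the eigenvalue bounds. Define
$$(D_m)_{aa}=1-\sum_{n\equiv a}w[n+m]w[n]=\frac12\sum_{n\equiv a}(w[n+m]-w[n])^2\in[0,1].$$
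Then $\mathbb E\,y[a']y[a]^T=\sum_{m\equiv a'-a}(1-(D_m)_{aa})R[m]$, which is (2).

Each $w[n]$ is the norm of a segment of $g$. The reverse triangle inequality gives
$$(D_m)_{aa}\le\frac12\sum_n(g[n+m]-g[n])^2\le\frac{m^2}2\sum_n(g[n+1]-g[n])^2=m^2\Big(1-\cos\frac\pi{L+1}\Big)\le\frac{5m^2}{L^2}.$$
Similarly, $\operatorname{tr}D_m\le m^2\operatorname{tr}D_1$. Since $w[n+1]^2-w[n]^2=g[n+1]^2-g[n+1-M]^2$, the matrix $D_1$ has at most $\min\{M,2L\}\le4ML/N$ nonzero entries. This proves (3). ∎

*Lemma III.2.* We may assume that $n/\log(pn)$ is large, since otherwise any estimator in the class satisfies the bound. Let $\ell=\lceil\mu\log n\rceil$ and $\nu=C\sqrt{\log(pn)/n}$. By (F2) and a union bound, with probability at least $1-1/n$, the unbiased sample ACF is entrywise within $\nu$ of $R[m]$ for all $|m|\le\ell$.

Let $\hat S$ be the first element of a fixed countable dense subset of $\mathcal M(s_{\max})$ whose ACF is entrywise within $2\nu$ of the sample ACF at these lags. Set $\hat S=I$ if there is none. On the event above, Assumption 1 gives $\|\hat S(\theta)-S(\theta)\|_\infty\le C\ell\nu$ for all $\theta$.

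Write $\hat K=\hat S^{-1}$. The rows and columns of $K$ and $\hat K$ have $\ell_1$ norm at most $\sqrt{s_{\max}+1}$. Hence $\hat K-K=\hat K(S-\hat S)K$ has entries bounded by $C\ell\nu$. It is Hermitian with at most $2s_{\max}+1$ nonzero entries per row, so $\|\hat K-K\|\le C\ell\nu$. Finally, $\|\hat S-S\|\le\bar U^2\|\hat K-K\|$. ∎

## Appendix B: Proof of the Upper Bound in Theorem IV.1

**Lemma B.1.** *Let $\Pi_f$ be mutually orthogonal projections summing to $I_d$. Let $A$ be symmetric with $cI\preceq I+A\preceq CI$. Suppose that $\|\Pi_fA\Pi_{f'}\|\le a$ and $\|A\Pi_f\|^2\le a$ for all $f,f'$. If $z\sim\mathcal N(0,I+A)$ and $O_v=\sum_fv_f\Pi_f$ with independent random signs $v_f$, then the law of $O_vz$ is within $Ca\sqrt d$ of $\mathcal N(0,I)$ in TV.*

*Proof.* We may assume that $\eta=a^2d$ is small. Let $A_v=O_vAO_v$, and let $\Lambda_v$ be the density of $\mathcal N(0,I+A_v)$ with respect to $\mathcal N(0,I)$. Write $\mathbb E_0$ for expectation under $\mathcal N(0,I)$.

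For independent sign vectors $u,u'$, their entrywise product $v$ is uniform. Call $v$ *good* if $\|A_uA_{u'}\|=\|AO_vA\|\le1/2$. For good $v$, the symmetric matrix
$$(I+tA_u)^{-1}+(I+tA_{u'})^{-1}-I=(I+tA_u)^{-1}(I-t^2A_uA_{u'})(I+tA_{u'})^{-1}$$
is invertible for $0\le t\le1$ and equals $I$ at $t=0$. It is therefore positive definite. Gaussian integration and the series for the logarithm give
$$\mathbb E_0\Lambda_u\Lambda_{u'}=\det(I-A_uA_{u'})^{-1/2}\le\exp\big(\tfrac12\operatorname{tr}(A_uA_{u'})+\tfrac12\|A_uA_{u'}\|_F^2\big)=e^{v^THv},$$
where $H_{ff'}=\frac12\|\Pi_fA\Pi_{f'}\|_F^2+\frac12\|\Pi_fA^2\Pi_{f'}\|_F^2$. With $d_f=\operatorname{rank}\Pi_f$, we have $H_{ff'}\le a^2\sqrt{d_fd_{f'}}$. Thus $\operatorname{tr}H\le\eta$ and $\|H\|_F\le\eta$, and (F2) gives $\mathbb Ee^{v^THv}\le1+C\eta$.

For symmetric $d\times d$ matrices $B_f$, [24] gives
$$\Pr\Big\{\Big\|\sum_fv_fB_f\Big\|\ge t\Big\}\le2d\exp\Big(-\frac{t^2}{2\|\sum_fB_f^2\|}\Big).$$
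Take $B_f=A\Pi_fA$, so that $\sum_fB_f^2\preceq aA^2$. It follows that $v$ is good except with probability $2de^{-2\tau}$, where $\tau=c/a$.

Under $\mathcal N(0,I+A_u)$, the variable $\log\Lambda_u$ is distributed as $\frac12(z_0^TAz_0-\log\det(I+A))$ with $z_0$ standard Gaussian. Its mean and variance lie in $[0,C\|A\|_F^2]$, and $\|A\|_F^2\le ad$. It therefore exceeds $\tau$ with probability at most $Ca^2(a^2d^2+ad)\le C\eta$.

Put $\tilde\Lambda=\mathbb E_u\Lambda_u1\{\Lambda_u\le e^\tau\}$. We obtain
$$\mathbb E_0\tilde\Lambda\ge1-C\eta,\qquad\mathbb E_0\tilde\Lambda^2\le1+C\eta+2de^{-\tau}\le1+C\eta,$$
using $e^{-\tau}\le2/\tau^2$. Hence $\mathbb E_0|\mathbb E_u\Lambda_u-1|\le C\eta+(\mathbb E_0(\tilde\Lambda-1)^2)^{1/2}\le C\sqrt\eta$. ∎

Let $\pi_f$ project $\mathbb R^M$ onto the frequencies $\pm f$, and put $\Pi_f=\pi_f\otimes I_p$. The matrix $\pi_f$ commutes with $J$, and its diagonal entries are at most $2/M$. By (3),
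$$\|D_m^{1/2}\pi_f\|^2\le\frac{2\operatorname{tr}D_m}M\le\frac{40m^2}{NL}.$$
The same bound then holds for $\|\pi_fJ^mD_m\pi_{f'}\|$ and $\|D_m\pi_f\|^2$.

Since $\Gamma_S\succeq I$ commutes with every $\Pi_f$, Lemma B.1 applies to $A=\Gamma_S^{-1/2}\Delta_S\Gamma_S^{-1/2}$ with $a=C/(NL)$ and $d=pM$. The error of Algorithm 1 is at most $C\kappa$. ∎

## Appendix C: Proof of the Lower Bound in Theorem IV.1

We use the following principle here and in Appendix E. Fix a scheme and a prior on the parameter. Let $\mathbb P$ be the joint law of the parameter, the data and the output. Let $\mathbb Q$ be the joint law of the parameter and a true multitask sample, which takes the place of the output. For any event $\mathcal B$ concerning the parameter and the output, the worst-case error of the scheme is at least
$$\mathbb Q(\mathcal B)-\mathbb P(\mathcal B)-\Pr\{\text{the parameter is outside the class}\}.\tag{5}$$
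Under $\mathbb P$, the output and the parameter are conditionally independent given the data. We may give the scheme additional data.

In both constructions the process is multiplied by $\sqrt{(1+U)/2}$, and unused components are filled with independent white noise. Neither operation helps the scheme, so we suppress them.

*Deterministic Part.* Put $h=M/(NL)\le1$. For $X=(u[0],\dots,u[N])\in\mathbb R^{q\times(N+1)}$, let $X_+$ and $X_-$ consist of its last and first $N$ columns. For $X'\in\mathbb R^{q\times M}$, define
$$\Phi=\begin{pmatrix}X_+\\X_-\end{pmatrix},\qquad\Phi'=\begin{pmatrix}X'\\X'J^T\end{pmatrix}.$$
Call a matrix *regular* if its singular values lie in $[\sqrt q/2,2\sqrt q]$. The next lemma shows that a cyclic design cannot lie too close to the span of a noncyclic one.

**Lemma C.1.** *If $q>N$ and $X,X'$ are regular, then $\|\Phi'-\Phi H\|_F^2\ge cqh$ for every $H\in\mathbb R^{N\times M}$.*

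*Proof.* Let $r=\|\Phi'-\Phi H\|_F/\sqrt q$. We may assume $r\le1/4$. Comparing the upper blocks gives $|Hz|\ge|z|/8$ for all $z$.

Let $H_1,\dots,H_N$ be the rows of $H$, and set $H_0=H_{N+1}=0$. The matrix
$$X_+HJ^T-X_-H=\sum_{n=0}^Nu[n](H_nJ^T-H_{n+1})$$
has Frobenius norm at most $2r\sqrt q$. Regularity gives $\sum_n|H_nJ^T-H_{n+1}|^2\le16r^2$, and therefore $|H_n|^2\le16nr^2$.

Put $k_0=\min\{M,L\}$ and $k=L-1+k_0\le2L$. The last $N-k=M-k_0$ rows of $H$ annihilate a subspace of dimension at least $k_0$. Hence
$$k_0/64\le\sum_{n\le k}|H_n|^2\le16k^2r^2.$$
The claim follows because $k_0/L^2\ge h$. ∎

*Stochastic Part.* We may assume that $\kappa$ exceeds a large constant. Let $q=\lfloor p/2\rfloor$. The definition of $\kappa$ gives
$$q\ge c\kappa^2NL^2,\qquad\frac M{qh^2}+\frac1{qh}+\frac{ML}{qh}\le\frac C{\kappa^2}.\tag{6}$$
Below, "with high probability" means except with probability $C/\kappa^2$.

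**Step 1: the prior.** Let $u[n],e[n]$ be independent standard Gaussian white noises in $\mathbb R^q$. Set $x=(u,v)$, where
$$v[n]=B_0u[n]+B_1u[n-1]+e[n].$$
The entries of $B=(B_0,B_1)$ are independent $\mathcal N(0,1/\lambda)$, with $\lambda=C_0q$. By (F3), $\|B\|\le3/\sqrt{C_0}$ with high probability. For large $C_0$, the scaled process then belongs to $\mathcal M$.

Give the scheme $X$ and $Y=(v[1],\dots,v[N])$, so that $Y$ is $B\Phi$ plus standard Gaussian noise. Under the posterior, the rows of $B$ are independent and Gaussian. The mean of $B$ and the covariance of each row are
$$\hat B=Y(\lambda I+\Phi^T\Phi)^{-1}\Phi^T,\qquad\Sigma=(\lambda I+\Phi\Phi^T)^{-1}.$$

Write the output as $(X',Y')$, and define $\hat B',\Sigma'$ by the same formulas using $\Phi',Y'$. Under $\mathbb Q$, the matrix $X'$ is standard Gaussian and $Y'$ is $B\Phi'$ plus standard Gaussian noise. Thus $\hat B',\Sigma'$ describe the posterior under $\mathbb Q$.

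**Step 2: separation of posterior means.** Let $\mathcal R$ be the event that $X'$ is regular and $\sigma_{\min}(Y')\ge\sqrt q/2$. Under $\mathbb Q$, given $X'$, the rows of $Y'$ are independent $\mathcal N(0,I+\Phi'^T\Phi'/\lambda)$. By (F3), $\mathcal R$ has high $\mathbb Q$-probability. Likewise, $X$ is regular with high $\mathbb P$-probability.

Let $\Pi$ project onto the column space of $Y'$, and define
$$T=\|\Pi B-\hat B'\|_F^2,\qquad\omega=\|\Pi\hat B-\hat B'\|_F.$$
On $\mathcal R$, the matrix $Y'(\lambda I+\Phi'^T\Phi')^{-1}$ has a left inverse of norm at most $C\sqrt q$. Multiplying $\hat B'-\Pi\hat B$ by this inverse gives a matrix of the form $(\Phi'-\Phi H)^T$. Lemma C.1 therefore yields a constant $c_1>0$ such that
$$\omega^2\ge c_1h\quad\text{whenever $\mathcal R$ holds and $X$ is regular.}\tag{7}$$

**Step 3: comparison of posterior variances.** The gradient of $\operatorname{tr}\Sigma$ with respect to $\Phi$ is $-2\Sigma^2\Phi$. It has rank at most $N$ and norm at most $2\lambda^{-3/2}$. The Gaussian Poincaré inequality gives
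$$\operatorname{Var}_{\mathbb P}(M\operatorname{tr}\Sigma)\le CM^2N/q^3\le CM/q.$$
The same bound holds for $M\operatorname{tr}\Sigma'$ under $\mathbb Q$.

The laws of $\Phi$ under $\mathbb P$ and $\Phi'$ under $\mathbb Q$ can be coupled so that the two matrices share $M-1$ columns. Adding a column to $\Phi$ decreases $\operatorname{tr}\Sigma$ by an amount in $[0,1/\lambda]$. With $t_0=M\,\mathbb E_{\mathbb Q}\operatorname{tr}\Sigma'$, it follows that $M\,\mathbb E_{\mathbb P}\operatorname{tr}\Sigma\ge t_0-ML/\lambda$. By (6) and Chebyshev's inequality, with high $\mathbb P$-probability,
$$M\operatorname{tr}\Sigma\ge t_0-c_1h/4.\tag{8}$$

**Step 4: the test.** Let $\mathcal B=\mathcal R\cap\{T\le t_0+c_1h/4\}$. Under $\mathbb Q$, given the output, $T$ has mean $M\operatorname{tr}\Sigma'$ and variance $2M\operatorname{tr}\Sigma'^2\le CM/q$. Thus $\mathbb E_{\mathbb Q}T=t_0$ and $\operatorname{Var}_{\mathbb Q}T\le CM/q$. By (6), $\mathbb Q(\mathcal B)\ge1-C/\kappa^2$.

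Under $\mathbb P$, condition on the data and on an output in $\mathcal R$. Then $T$ has mean $M\operatorname{tr}\Sigma+\omega^2$ and variance at most $C(M+\omega^2)/q$. If $X$ is regular, (6) and (7) give $T>M\operatorname{tr}\Sigma+\omega^2/2$ with high probability. Together with (7) and (8), this shows that $\mathbb P(\mathcal B)\le C/\kappa^2$. Now apply (5). ∎

## Appendix D: Proof of Theorem IV.2(a)

The cross-covariance of the two blocks used by Algorithm 2 has norm at most $Ce^{-n/\mu}$. By (F1), we may treat them as independent at a cost of $C\sqrt{Np}\,e^{-n/\mu}=o(1)$.

Condition on the first block and on the event of Lemma III.2. Since $n\asymp N$ and $p\le N^4$, the estimation error is at most $\nu=CN^{-1/2}\log^{3/2}N$. In particular, $\|\Gamma_{\hat S}-\Gamma_S\|\le\nu$. By (2) and (3), both $\Delta_S$ and $\Delta_{\hat S}$ have norm at most $CN^{-2}$, and
$$\|\Delta_S-\Delta_{\hat S}\|\le CN^{-2}\sum_mm^2\min\{\nu,2Ue^{-|m|/\mu}\}\le CN^{-2}\nu\log^3N.$$

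Put $H=\frac12\Delta_{\hat S}\Gamma_{\hat S}^{-1}$. Then $\|H\Gamma_S-\frac12\Delta_{\hat S}\|\le CN^{-2}\nu$. The output is conditionally centered Gaussian, with covariance
$$(I-H)(\Gamma_S+\Delta_S)(I-H)^T=\Gamma_S+(\Delta_S-\Delta_{\hat S})+O(N^{-2}\nu+N^{-4})$$
in spectral norm. By (F1), its distance from $Q_S^M$ is at most $C\sqrt p\,N^{-2}\log^{9/2}N\to0$. ∎

## Appendix E: Proof of Theorem IV.2(b)

Put $q=\lfloor N^{4+\varepsilon}/3\rfloor$ and $\rho=N^{-1/2-\varepsilon/4}$. Let $Z_0,Z_1$ be the $N\times(N+1)$ matrices defined by $(Z_lu)[n]=u[n-l]$ for $u=(u[0],\dots,u[N])$ and $1\le n\le N$.

Consider two standard Gaussian vectors in $\mathbb R^N$ with cross-covariance $\rho I$. Let $\Lambda_\rho(a,b)$ be their joint density relative to an independent pair. Explicitly,
$$\log\Lambda_\rho(a,b)=-\frac N2\log(1-\rho^2)+\frac{2\rho a^Tb-\rho^2(|a|^2+|b|^2)}{2(1-\rho^2)}.\tag{9}$$
Put $\psi=(\Lambda_\rho-\Lambda_{-\rho})/2$.

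**Lemma E.1.** *Let $u_j\in\mathbb R^{N+1}$ and $v_i\in\mathbb R^N$, $i,j\le q$, be independent standard Gaussian vectors. Define*
$$(\Psi_l)_{ij}=\psi(Z_lu_j,v_i),\qquad d_i=\frac1{4q}\sum_{j\le q}\ \sum_{l=0,1}\ \sum_{\sigma=\pm1}\Lambda_{\sigma\rho}(Z_lu_j,v_i).$$
*Then $\max_i|d_i-1|=o_P(N^{-2})$. Moreover, with probability tending to one,*
$$\max_{\zeta^M=1}\|\Psi_0+\zeta\Psi_1\|\le2q\rho\,(1-cN^{-2}).$$

*Proof.* Fix an even integer $k$. In one coordinate, $\mathbb E\Lambda_\rho^k$ is a smooth even function of $\rho$ near zero, with value one at zero. In $N$ coordinates we therefore have $\mathbb E\Lambda_\rho^k\le e^{C_kN\rho^2}=O(1)$.

Given $v_i$, the variable $d_i$ is an average of $q$ independent terms of mean one. Expanding the $k$th power gives $\mathbb E(d_i-1)^k=O(q^{-k/2})$. Thus $\max_i|d_i-1|=O_P(q^{-1/2+1/k})$, which proves the first claim for large $k$.

Let $X,Y$ have rows $u_j^T,v_i^T$. Write $r(a,b)=\psi(a,b)-\rho a^Tb$ and $(W_l)_{ij}=r(Z_lu_j,v_i)/(q\rho)$. Then
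$$\frac{\Psi_0+\zeta\Psi_1}{2q\rho}=\frac1qYA_\zeta X^T+\frac{W_0+\zeta W_1}2,\qquad A_\zeta=\frac{Z_0+\zeta Z_1}2.\tag{10}$$

*The linear term.* The matrix $A_\zeta A_\zeta^H$ is tridiagonal, with diagonal entries $1/2$ and off-diagonal entries of modulus $1/4$. Hence $A_\zeta=O_1\operatorname{diag}(\lambda_k)O_2^H$, where $O_1,O_2$ have orthonormal columns and
$$\lambda_k=\cos\frac{\pi k}{2N+2}\le1-\frac{k^2}{(N+1)^2},\qquad1\le k\le N.$$
By (F2), with probability tending to one, all entries of $O_1^H(Y^TY/q-I)O_1$ and $O_2^H(X^TX/q-I)O_2$ have modulus at most $\nu=q^{-1/2}\log N$. This holds simultaneously for all $M$ values of $\zeta$, and $\nu=o(N^{-2})$.

For a unit vector $z$, Cauchy–Schwarz gives $(\sum_k|z_k|)^2\le2\sum_kk^2|z_k|^2$. Therefore
$$\frac1q\big|YO_1\operatorname{diag}(\sqrt{\lambda_k})z\big|^2\le1-\Big(\frac1{(N+1)^2}-2\nu\Big)\sum_kk^2|z_k|^2\le1-\frac1{2N^2}$$
for large $N$. The same bound holds with $X,O_2$. The first term of (10) thus has norm at most $1-1/(2N^2)$.

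*The remainder.* Mehler's formula gives
$$r(a,b)=\sum_{|\mathbf k|\ge3,\ |\mathbf k|\text{ odd}}\rho^{|\mathbf k|}h_{\mathbf k}(a)h_{\mathbf k}(b),$$
where the $h_{\mathbf k}$ are the orthonormal Hermite polynomials on $\mathbb R^N$ and $|\mathbf k|$ is the degree. So $r$ is orthogonal to affine functions of either argument. Also $\mathbb Er^4=O(1)$, by the moment bound above.

Let $W$ be $W_0$ or $W_1$. By orthogonality, all cross terms vanish in the following second moments, and we obtain
$$\mathbb E\|WX\|_F^2+\mathbb E\|Y^TW\|_F^2\le CN/\rho^2,\qquad\mathbb E\|Y^TWX\|_F^2\le CN^2/\rho^2.$$
Let $\Pi_X,\Pi_Y$ project onto the column spaces of $X,Y$. By (F3),
$$\|W\Pi_X\|+\|\Pi_YW\|=O_P\Big(\frac{\sqrt N}{\rho\sqrt q}\Big)=o_P(N^{-1}),\qquad\|\Pi_YW\Pi_X\|=O_P\Big(\frac N{\rho q}\Big)=o_P(N^{-2}).$$

Next expand $(q\rho)^4\,\mathbb E\operatorname{tr}(WW^T)^2$. A term with two distinct rows and two distinct columns is at most $\sum_{k\ge3}(\rho^4N)^k\le2\rho^{12}N^3$. There are at most $2q^3$ other terms, each bounded by $\mathbb Er^4$. Hence
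$$\mathbb E\|W\|^4\le2\rho^8N^3+C/(\rho^4q)\to0.$$

Decompose (10) into four blocks using $\Pi_Y$ and $\Pi_X$. With probability tending to one, the block norms are bounded entrywise by
$$\begin{pmatrix}1-1/(3N^2)&o(N^{-1})\\o(N^{-1})&1/2\end{pmatrix}.$$
This matrix has norm $1-1/(3N^2)+o(N^{-2})$, which proves the second claim. ∎

We now prove the theorem.

**Step 1: the prior.** Take independent standard Gaussian white noises $u_1,\dots,u_{2q}$ and $e_1,\dots,e_q$. Independently choose a uniform injection $\pi:\{1,\dots,q\}\to\{1,\dots,2q\}$, uniform lags $l_i\in\{0,1\}$ and uniform signs $\sigma_i$. The components of the process are the $u_j$ and
$$v_i[n]=\sigma_i\rho\,u_{\pi(i)}[n-l_i]+\sqrt{1-\rho^2}\,e_i[n].$$
The CIG is a matching, and every edge has strength $\rho\ge\rho_{\min}$. The scaled process belongs to $\mathcal M(1,\rho_{\min})$ for large $N$.

Give the scheme the values $u_j[0]$ in addition to its data. Let $F$ be the set of the $q$ indices not hit by $\pi$. Given the parameter, the vectors $v_i$ and $u_j$, $j\in F$, are independent and standard Gaussian. Lemma E.1 therefore applies to them.

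**Step 2: the test.** Denote the output by $u'_j,v'_i\in\mathbb R^M$, and put
$$g_{ijl}=(v_i')^TJ^lu'_j,\qquad T_i=\sigma_i\,g_{i,\pi(i),l_i},\qquad T=\sum_iT_i,\qquad G=\sqrt N\log N.$$
Let $\mathcal B$ be the event that
$$\max_{i,j,l}|g_{ijl}|\le G,\tag{11}$$
$$\max\Big\{\sum_i|v'_i|^2,\ \sum_{j\in F}|u'_j|^2\Big\}\le qM(1+N^{-5/2}),\tag{12}$$
$$T\ge qM\rho\,(1-N^{-2-\varepsilon/8}).\tag{13}$$
Under $\mathbb Q$, the output follows the same model with cyclic time. Each $g_{ijl}$ has mean at most $M\rho\le\sqrt N$ in modulus, so (F2) gives (11) with probability tending to one. The sums in (12) are $\chi^2_{qM}$ variables, and $T$ has mean $qM\rho$ and variance at most $2qM$. Chebyshev's inequality now gives $\mathbb Q(\mathcal B)\to1$.

**Step 3: replacing $T$ by conditional means.** This step follows an idea used in [25]. Under $\mathbb P$, the posterior of the parameter given the data and the output is proportional to
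$$\prod_i\Lambda_{\sigma_i\rho}(Z_{l_i}u_{\pi(i)},v_i).$$
By (F2), with probability tending to one, all $|u_j|^2$ and $|v_i|^2$ are at most $2N$, and all $|v_i^TZ_lu_j|$ are at most $G$. By (9), all weights $\Lambda_{\pm\rho}(Z_lu_j,v_i)$ then lie in $[1/2,2]$. Condition on such data and on an output satisfying (11).

Let $\bar T_i$ be the posterior mean of $T_i$ given all triples $(\pi(k),l_k,\sigma_k)$ with $k\ne i$. It is a weighted average of the numbers $\sigma g_{ijl}$ over $j\in F\cup\{\pi(i)\}$, $l$ and $\sigma$, with the weights above.

Changing the triple of an index $k\ne i$ replaces at most one element of $F\cup\{\pi(i)\}$. It therefore changes $T_i-\bar T_i$ by at most $CG/q$. The variable $T_k-\bar T_k$ is bounded by $2G$ and has mean zero given all triples except the $k$th. Consequently,
$$\big|\mathbb E(T_i-\bar T_i)(T_k-\bar T_k)\big|\le CG^2/q,\qquad\mathbb E\Big(T-\sum_i\bar T_i\Big)^2\le CqG^2.$$
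Removing $j=\pi(i)$ from the average changes $\bar T_i$ by at most $CG/q$. Thus, on (11),
$$T=\sum_i\frac1{2qd_i}\sum_{j\in F}\sum_{l=0,1}(\Psi_l)_{ij}\,g_{ijl}+O_P(\sqrt q\,G).\tag{14}$$
The error term is $o_P(qM\rho N^{-2})$.

**Step 4: conclusion.** The DFT diagonalizes $J$, whose eigenvalues are the $M$th roots of unity. By Parseval's identity and Cauchy–Schwarz, the main term in (14) is at most
$$\frac{\max_{\zeta^M=1}\|\Psi_0+\zeta\Psi_1\|}{2q\min_id_i}\Big(\sum_i|v'_i|^2\Big)^{1/2}\Big(\sum_{j\in F}|u'_j|^2\Big)^{1/2}.$$
By Lemma E.1, outside an event of vanishing $\mathbb P$-probability, (11) and (12) imply $T\le qM\rho(1-cN^{-2})$. This contradicts (13) for large $N$. Hence $\mathbb P(\mathcal B)\to0$. All bounds are uniform over schemes, so (5) completes the proof. ∎

## Appendix F: Proof of Theorem IV.3

Running Algorithm 3 with the selected graph and with the true graph gives the same output, except with probability $\delta_0$. It therefore suffices to analyze the true graph.

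Take $\ell=\lceil C_1\log(pN)\rceil$ and $b=\lceil C_2\ell\rceil$, with $C_2$ and then $C_1$ sufficiently large. The algorithm uses $M+O(\ell^4)$ samples. The hypothesis of the theorem ensures that these are available and that $M>2\ell$.

**Step 1: truncation.** By Assumption 1, $S$ extends analytically to a strip $|\operatorname{Im}\theta|\le c$ on which $\|S(\theta)-S(\operatorname{Re}\theta)\|\le1/2$. On this strip $\|K(\theta)\|\le2$. Its Fourier coefficients therefore satisfy $\|K[m]\|\le2e^{-c|m|}$.

Set $K[m]=0$ for $|m|>\ell$. This creates no new edges, and the new SDM has eigenvalues in $[1/2,2\bar U]$. By (F1), both $P_S^N$ and $Q_S^M$ change by at most $C\sqrt{pN}e^{-c\ell}$. We work with the truncated model from now on.

By Lemma II.1, the retained block $y[1],\dots,y[M-\ell]$ has the correct marginal law up to an error of the same order. It remains to sample the last $\ell$ vectors from their conditional law under $Q_S^M$.

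**Step 2: each update is exact.** The process $\tilde x[n]=\sum_mK[m]x[n-m]$ satisfies
$$\mathbb E\,\tilde x[n]x[n']^T=1\{n=n'\}I,\qquad\mathbb E\,\tilde x[n]\tilde x[n']^T=K[n-n'].\tag{15}$$
Put $\sigma_r^2=1/K_{rr}[0]$ and $e_r[n]=\sigma_r\tilde x_r[n]$. Then
$$x_r[n]=\vartheta_r^T\xi_r(x,n)+\sigma_re_r[n],$$
where $\vartheta_r$ lists the coefficients $-K_{rt}[m]/K_{rr}[0]$. We also have $\Gamma_S^{-1}=\sum_mJ^m\otimes K[m]$ and $M>2\ell$. So the conditional law of $y_r[n]$ given all other entries under $Q_S^M$ is $\mathcal N(\vartheta_r^T\xi_r(y,n),\sigma_r^2)$.

Let $\mathcal I$ be the set of sites $(r,n)$ for which $n$ lies in a batch of the color of $r$. Two such sites are either more than $2\ell$ apart in time, or simultaneous and nonadjacent. By (15), the residuals at these sites are independent standard Gaussians, and they are independent of all entries of $x$ outside $\mathcal I$. The retained block and all batch regressors lie outside $\mathcal I$.

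By (4), an update produces
$$\sum_ia_ix_r[n_i]=\vartheta_r^T\xi_r(y,n)+\sigma_r\sum_ia_ie_r[n_i].$$
The unit vector $a$ depends only on entries outside $\mathcal I$, the choices of sites, and residuals used earlier. The last sum is therefore standard Gaussian and independent of these variables.

Thus Algorithm 3 agrees with an exact random-scan Gibbs sampler until it stops. For the analysis, we continue that sampler with fresh Gaussian noise after an early stop.

**Step 3: convergence.** We use the projection form of the Gaussian Gibbs sampler [26]. Let $d=p\ell$, and let $m_*$ and $\Omega$ be the conditional mean and precision matrix of the last $\ell$ vectors given the retained block. Since $\Omega$ is a principal submatrix of $\Gamma_S^{-1}$, we have $cI\preceq\Omega\preceq CI$.

In the coordinates $z=\Omega^{1/2}(y_{\rm last}-m_*)$, an update at site $i$ is
$$z\mapsto(I-\phi_i\phi_i^T)z+\phi_ie,\qquad e\sim\mathcal N(0,1),$$
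where $\phi_i$ is the normalized $i$th column of $\Omega^{1/2}$. Given the retained block and the choices of sites, the state after $t$ updates has law
$$\mathcal N(W_tz_0,\ I-W_tW_t^T).\tag{16}$$
Here $W_t$ is the product of the projections, and $z_0=-\Omega^{1/2}m_*$.

Since $\sum_i\phi_i\phi_i^T\succeq cI$, we have $\mathbb E|W_tz|^2\le(1-c/d)^t|z|^2$ for fixed $z$. The vector $m_*$ is the image of the retained block under a linear map of bounded norm, so $\mathbb E|z_0|^2\le Cd$. At $t=d\ell$, the expected TV distance between (16) and $\mathcal N(0,I)$ is therefore at most
$$\mathbb E\big(|W_tz_0|+\tfrac32\|W_t\|_F\big)\le C\sqrt d\,e^{-c\ell}.$$

**Step 4: early stopping is unlikely.** Each node is updated a binomial number of times, with mean $\ell^2$. The probability that some node exhausts its batches is at most $pe^{-\ell^2/3}$.

By (16) and $\|W_t\|\le1$, given only the choices of sites, the full state of the exact sampler is centered Gaussian with covariance at most $CI$. Each regressor has dimension at most $C\ell$. By (F2), all right-hand sides in (4) have squared norm at most $C\ell$, except with probability $Cp\ell^2e^{-c\ell}$.

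For a node and a batch, let $\Xi$ have rows $\xi_r(x,n_i)^T$. Its entries are distinct entries of the process. For each unit vector $z$, the vector $\Xi z$ is thus Gaussian with covariance between $I_b/2$ and $2\bar UI_b$. Hence $b/4\le|\Xi z|^2\le4\bar Ub$, except with probability $2e^{-cb}$.

Apply this to a net of the unit sphere with sufficiently small constant mesh, which has $e^{C\ell}$ points. For large $C_2$, we obtain $\sigma_{\min}(\Xi)^2\ge b/16$, except with probability $2e^{-\ell}$. There are $2p\ell^2$ such matrices.

On these events, and for large $C_2$, the minimum-norm solution of $\Xi^Ta=\xi_r(y,n)$ has norm at most one. The null space of $\Xi^T$ is nontrivial, because $b$ exceeds the dimension of the regressor. Adding a suitable vector from it gives $|a|=1$, so (4) is solvable.

The total error is at most $C(\sqrt{pN}+p\ell^2)e^{-c\ell}$. For large $C_1$, this is at most $1/N$. ∎
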